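\documentclass[12pt]{article}
\usepackage[a4paper]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,upgreek,enumitem}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{\textbf{H}\hspace{-3pt}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pil}{\pi^{\lambda}}
\newcommand{\ys}{y^{\star}}
\newcommand{\As}{A^{\star}}
\newcommand{\ps}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}

\title{Sampling from a convex body with a sublinear number of projections}
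\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the uniform distribution on any near-isotropic convex body in $\R^d$ can be sampled from a warm start with $\tilde{\mathcal O}(d^{\,1-1/220})$ Euclidean projections onto the body. The error is measured in total variation and enters the bound polylogarithmically. No regularity of the boundary is assumed. The same task requires $\Omega(d)$ calls to a separation oracle, so projections are polynomially more powerful for sampling. The algorithm is a billiard for the Moreau--Yosida regularisation of the body. It is preconditioned by the Jacobian of the projection at a suitably chosen point, which slows the motion towards all nearby walls at once. We also prove that $\Omega(\sqrt d)$ projections are necessary in this setting.
\end{abstract}

\section{Introduction}

Distributions restricted to a convex set arise in Bayesian inference under constraints and in the computation of volumes. In many of these problems the projection onto the constraint set is easy to compute. For optimisation this settles the matter, since projected gradient descent converges as fast as its unconstrained version. For sampling, it has not been clear whether a projection is worth more than a separating hyperplane.

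Brosse, Durmus, Moulines and Pereyra \cite{BDMP} analysed the algorithm MYULA of \cite{DMP}, which uses projections to run a Langevin chain for the Moreau--Yosida envelope of the constraint. Using Steiner's formula, they showed that the softened wall must have thickness of order $1/d$. This length is an obstacle for much more than MYULA. A particle with a standard Gaussian velocity in the cube $[-1,1]^d$ hits the boundary about $d$ times per unit of time, and needs a unit of time to forget its starting point. An algorithm which resolves these collisions one by one makes at least of order $d$ queries.

We show that projections remove all but a polynomially small fraction of the collisions, for every near-isotropic body. This gives a sampler whose number of queries is sublinear in the dimension.

Section~\ref{sec:pres} describes the algorithm, and Section~\ref{sec:context} states the main result and relates it to earlier work. The preconditioner is constructed in Section~\ref{sec:precond}. Cost and convergence are studied in Section~\ref{sec:conv}, and lower bounds in Section~\ref{sec:lower}. The proofs are gathered in Section~\ref{sec:proofs}.

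\section{The preconditioned billiard}

\subsection{Presentation of the algorithm}\label{sec:pres}

Let $\K\subset\R^d$ be a convex body and $\pi$ the uniform distribution on $\K$. A query at $x\in\R^d$ returns the exact projection $\proj_\K(x)$. We count queries, and allow exact real arithmetic. The letter $Z$, with or without indices, denotes independent standard Gaussian vectors, and $\|x\|_\K=\inf\{t>0:x\in t\K\}$ is the gauge of $\K$. The algorithm is given two numbers $m$ and $C_P$ satisfying the following assumptions.

\begin{assumption}\label{H1}
After a translation, which need not be known, $0$ is interior to $\K$ and $\E\|Z\|_\K\le m$.
\end{assumption}

\begin{assumption}\label{H2}
For all Lipschitz functions $g$, $\Var_\pi(g)\le C_P\int|\nabla g|^2\rmd\pi$.
\end{assumption}

The initial point is drawn from an \emph{$\omega$-warm} law $\mu_0$, meaning that $\mu_0\le\omega\pi$. The target accuracy is $\varepsilon\in(0,1)$. The complexity will be expressed through the scale-invariant quantity
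\[
D=d\,m\sqrt{C_P}\;.
\]
Rescale so that $C_P=1$. Then the covariance of $\pi$ is at most $I$, so $\Vol\K\le(2\uppi\rme)^{d/2}$. Since $\PP(Z\in2m\K)\ge1/2$, this forces $m\ge1/(4\sqrt\rme)$. After multiplying $m$ by a universal constant, we may therefore assume that $D\ge d$ and that $D$ exceeds any given universal constant. Set
\begin{equation}\label{eq:param}
\beta=D^{-1/220},\quad \ell=\beta^{120},\quad s=\beta^{118},\quad \eta=\beta^{12},\quad k=\ell D=\beta^{-100},
\end{equation}
and $\lambda=(\varepsilon/(\omega D))^{10}$, $\delta=\lambda^2$. The letters $c,C$ denote positive universal constants, and $a\lesssim b$ means $a\le Cb\log^C(1/\lambda)$.

As in \cite{BDMP}, we replace $\pi$ by its Moreau--Yosida regularisation:
\[
\nu(x)=x-\proj_\K(x),\qquad U(x)=|\nu(x)|^2/(2\lambda),\qquad \pil\propto\rme^{-U}.
\]
The function $U$ is convex, $\nabla U=\nu/\lambda$, and $0\preceq\nabla\nu\preceq I$ almost everywhere. For $x\notin\K$ we write $n(x)=\nu(x)/|\nu(x)|$.

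A \emph{step} transforms a pair $(x,V)\in\R^d\times\R^d$ as follows.
\begin{enumerate}[label=\arabic*)]
\item Set $y=x-\ell V$. Draw a symmetric matrix $M$, with $\|M\|\le1+\delta$, from a law which depends only on $y$ and is defined in Section~\ref{sec:precond}. Put
\[
J=I-(1-2\beta)M^2,\qquad S=(I-J^2)^{1/2},
\]
so that $\beta I\preceq J\preceq I$. Draw independent standard Gaussian vectors $G$ and $v$.
\item For a time $\uppi$, keep $y$ and $M$ fixed, let $x=y+\ell V$, and follow the flow
\begin{equation}\label{eq:flow}
\dot V=Jv,\qquad \dot G=Sv,\qquad \dot v=-JV-SG .
\end{equation}
It is interrupted by two kinds of events. At rate $\ell\ps{J\nabla U(x)}{v}_+$, a \emph{bounce} reflects $v$ in the hyperplane orthogonal to $J\nabla U(x)$. At rate $1$, a \emph{refreshment} replaces $(G,v)$ by $(Z_1,Jv+SZ_2)$.
\item Keep $x$ and replace $V$ by $-V$.
\end{enumerate}
If $J=I$ and no bounce occurs, a step maps $(x,V)$ to $(x-2\ell V,V)$. Successive steps then follow a straight line. The purpose of $J$ is to slow down only the directions which lead into a wall.

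A \emph{run} from $x$ does nothing with probability $1/2$. Otherwise it draws a standard Gaussian $V$ and a time $\tau$ uniform on $[0,N\uppi]$, performs steps until time $\tau$, and returns the current position. The algorithm consists of $N'$ runs. The integers $N\lesssim1/\ell$ and $N'\lesssim1$ are fixed in Section~\ref{sec:conv}.

Let $\Pi$ be the law of $(x,V,M,G,v)$ after part 1) of a step, when $x\sim\pil$ and $V$ is an independent standard Gaussian vector.

\begin{lemma}\label{lem:inv}
If $N$ steps are started from $\Pi$, the state has law $\Pi$ at every time. The law of the trajectory is unchanged by reversing time and changing the sign of $v$. The same holds if the refreshments are removed.
\end{lemma}
\begin{proof}
See Section~\ref{pf:inv}.
\end{proof}

\subsection{Context and contributions}\label{sec:context}

The total variation distance between $\mu$ and $\mu'$ is taken to be $\sup_{\mathsf A}|\mu(\mathsf A)-\mu'(\mathsf A)|$.

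\begin{theorem}\label{thm:main}
Assume \textbf{H}\ref{H1} and \textbf{H}\ref{H2}. Given one draw from an $\omega$-warm law, the preconditioned billiard can be implemented so that its output is within $\varepsilon$ of $\pi$ in total variation and its expected number of projections is at most
\[
C\,\omega\,D^{1-1/220}\log^C(2+\omega D/\varepsilon)\;.
\]
\end{theorem}

Call $\K$ \emph{$C_0$-isotropic} if the covariance matrix of $\pi$ lies between $C_0^{-1}I$ and $C_0I$. For a centred body with identity covariance and $d\ge2$, \textbf{H}\ref{H2} holds with $C_P=C\log d$ by \cite{Kla}, and \textbf{H}\ref{H1} holds with $m=C\log^Cd$ by the $M$-bound of \cite{BK}. Passing to a $C_0$-isotropic body multiplies these bounds by at most $C_0$ and $\sqrt{C_0}$ respectively.

\begin{corollary}\label{cor:iso}
Fix $C_0$ and $\omega$. Every $C_0$-isotropic convex body in $\R^d$ can be sampled from an $\omega$-warm start, to accuracy $\varepsilon$ in total variation, with an expected number of projections $\mathcal O(d^{\,1-1/220}\log^C(2d/\varepsilon))$.
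\end{corollary}

Theorem~\ref{thm:lower} shows that this task needs $\Omega(d)$ separation queries and $\Omega(\sqrt d)$ projections. To our knowledge, Corollary~\ref{cor:iso} is the first bound $o(d)$ valid for all near-isotropic bodies. It is a statement about query complexity and not a practical method. We have not optimised the exponent, and we do not treat cold starts or non-uniform densities.

The first polynomial bound for a projected Langevin chain is due to \cite{BEL}. It was improved by \cite{BDMP} for MYULA, and by \cite{Leh}. These results need neither isotropy nor a warm start. In the setting of Corollary~\ref{cor:iso}, the ball walk \cite{KLS} and the In-and-Out chain \cite{KVZ} use $\tilde{\mathcal O}(d^2)$ membership queries. Projection and separation oracles are used inside the proximal sampler in \cite{DL}, and explicitly given polytopes are studied in \cite{GSTY}. Without isotropy, nearly $d^2$ membership queries are necessary \cite{Vem}. See Table~\ref{tab:comp}.

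Smooth well-conditioned targets can be sampled with $d^{o(1)}$ gradient queries \cite{OAI}. For condition number $\kappa$, the proximal bouncy particle sampler needs $\tilde{\mathcal O}(\kappa^{1/2}d^{1/4})$ queries from a warm start; see \cite{CCLZ}. Such results cannot give Corollary~\ref{cor:iso} when applied to $\pil$. For the cube, $\pil$ is close to $\pi$ only if $\lambda=\mathcal O(d^{-2})$ \cite[Section 3]{BDMP}, so even a dimension-free bound $\kappa^{1/2}$ would give $d$.

\begin{table}[t]
\centering\small
\begin{tabular}{|l|l|l|c|}
\hline
 & Oracle & Setting & Queries\\
\hline
\cite{BEL} & projection & fixed inner and outer radii & $\tilde{\mathcal O}(d^7)$\\
\cite{BDMP} & projection & fixed inner and outer radii & $\tilde{\mathcal O}(d^5)$\\
\hline
\cite{KLS,KVZ} & membership & near-isotropic, warm start & $\tilde{\mathcal O}(d^2)$\\
Theorem~\ref{thm:lower} & separation & near-isotropic, warm start & $\Omega(d)$\\
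Corollary~\ref{cor:iso} & projection & near-isotropic, warm start & $\tilde{\mathcal O}(d^{\,1-1/220})$\\
Theorem~\ref{thm:lower} & projection & near-isotropic, warm start & $\Omega(d^{1/2})$\\
\hline
\end{tabular}
\caption{Dependence on $d$ for the uniform distribution, at fixed accuracy.}\label{tab:comp}
\end{table}

Several ingredients are borrowed. The Gaussian variable $y$ is that of the proximal sampler \cite{LST}, and it is also combined with bounces in the proximal bouncy particle sampler. Elliptic trajectories with reflections appear in \cite{PP,BGKR}. Slowing down near the walls is the principle of the Dikin walk \cite{KN}, which requires an explicit barrier. The test function in the convergence proof is the usual one in hypocoercivity \cite{DMS,CLW}; for billiards see \cite{EL}. The new ingredient is a substitute for the Dikin metric which is computed from projections alone, together with the estimates of Proposition~\ref{prop:mirror}.

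\section{A preconditioner built from projections}\label{sec:precond}

Throughout this section $X\sim\pil$, $V$ is an independent standard Gaussian vector, and $Y=X-\ell V$. The geometry enters through the integral which \cite{BDMP} expand by Steiner's formula. Under \textbf{H}\ref{H1} it is controlled at all scales.

\begin{proposition}\label{prop:wills}
\begin{enumerate}[label=\alph*)]
\item For all $t>0$, $\int\rme^{-|\nu(x)|^2/(2t^2)}\rmd x\le2\rme^{4tD}\Vol\K$.
\item $\pil(\K^c)\le CD\sqrt\lambda$, $\E|\nabla U(X)|\le3D$ and $\E\rme^{U(X)/2}\le C$.
\item For all $t\ge\sqrt\lambda$, $\E\exp\{|\nu(X+tZ)|^2/(8t^2)\}\le2\rme^{8tD}$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Section~\ref{pf:wills}.
\end{proof}

For a polytope, $\nabla\nu(q)$ is the orthogonal projector onto the span of the normals active at $\proj_\K(q)$. We look for a point $q$ at which almost all the walls near $y$ are active. Define
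\[
\bar\nu(y)=\E\,\nu(y+sZ),\qquad \bar A=\nabla\bar\nu,\qquad \varrho(y)=\big(\E|\nu(y+sZ)|^2\big)^{1/2}.
\]
Both $\bar\nu$ and $\varrho$ are $1$-Lipschitz, and $0\preceq\bar A\preceq I$. The \emph{mirror point} $\ys=\ys(y)$ is the unique solution of
\begin{equation}\label{eq:mirror}
\ys=y+(1-\eta)\bar\nu(\ys).
\end{equation}
Equivalently, $\E\proj_\K(\ys+sZ)=y-\eta\bar\nu(\ys)$. So the random point $\proj_\K(\ys+sZ)$ lies in $\K$ and its mean is almost $y$. It must therefore stay close to every supporting hyperplane which is close to $y$, and can hardly move in the corresponding normal direction.

Let $L=\Delta-\ps{\nabla U}{\nabla}$ be the Langevin generator on $L^2(\pil)$, and let $\|\cdot\|_2$ denote $L^2$ norms. Part b) below makes the preceding argument precise. Part c) says that the directions needed for mixing are left almost untouched.

\begin{proposition}\label{prop:mirror}
Let $\As=\bar A(\ys(Y))$ and $n=n(X)$.
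\begin{enumerate}[label=\alph*)]
\item $\E\tr\As\le C\beta^{-8}k$.
\item $\E\big[|\nabla U(X)|\,\ps{n}{(I-\As)n}\big]\lesssim\beta^2D$.
\item If $\varphi$ is in the domain of $L$ and $w=\nabla\varphi$ is bounded, then
\[
\E\ps{w(X)}{\As w(X)}\lesssim\beta^2\ell\,\|L\varphi\|_2^2+\lambda\|w\|_\infty^2 .
\]
\end{enumerate}
\end{proposition}
\begin{proof}
See Section~\ref{pf:mirror}.
\end{proof}

Apply Proposition~\ref{prop:wills}-c) with $t^2=s^2+\ell^2$. By Jensen's and Markov's inequalities,
\begin{equation}\label{eq:rho0}
\PP(\varrho(Y)>\varrho_0)\le\delta,\qquad\text{where}\quad \varrho_0^2=Cs^2\big(sD+\log(1/\delta)\big)\lesssim s^3D .
\end{equation}
The next result provides the matrix used in a step. Only its products with vectors are ever computed.

\begin{proposition}\label{prop:compute}
To each $y\in\R^d$ one can associate random symmetric matrices $A$ and $M$, with $0\preceq A\preceq I$ and $\|M-A\|\le\delta$, having the following properties.
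\begin{enumerate}[label=\alph*)]
\item If $\varrho(y)\le\varrho_0$, then $\E A\preceq C\bar A(\ys)+\delta I$ and $I-\E A\preceq C(I-\bar A(\ys))+\delta I$.
\item After $\lesssim\beta k$ initial projections, any sequence of adaptively chosen products $Mu$ can be simulated with at most two projections per product. The total variation error for the whole sequence is at most $\delta$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Section~\ref{pf:compute}.
\end{proof}

\begin{corollary}\label{cor:three}
Under $\Pi$, with $\varphi$ and $w$ as in Proposition~\ref{prop:mirror},
\[
\E\tr M^2\le C\beta^{-8}k,\qquad \E|J\nabla U|\lesssim\beta D,\qquad \E|Sw|^2\lesssim\beta^2\ell\|L\varphi\|_2^2+\lambda\|w\|_\infty^2 .
\]
\end{corollary}
\begin{proof}
By Proposition~\ref{prop:compute}-a) and \eqref{eq:rho0}, Proposition~\ref{prop:mirror} holds with $A$ in place of $\As$. In part b), the event $\varrho(Y)>\varrho_0$ contributes at most $(\delta\,\E|\nabla U|^2)^{1/2}\le C$, since $|\nabla U|^2=2U/\lambda$. The first and third bounds now follow from $S^2\preceq2M^2\preceq4A+4\delta^2I$. The second follows from $|Jn|\le4\beta+2\ps{n}{(I-A)n}^{1/2}$, the Cauchy--Schwarz inequality and $\E|\nabla U|\le3D$.
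\end{proof}

\section{Convergence analysis}\label{sec:conv}

\subsection{Cost of a step}

By Corollary~\ref{cor:three}, a stationary step has $\lesssim\beta k$ bounces on average, against a bound of order $k$ for $J=I$. Finding them costs only logarithmic factors more.

\begin{proposition}\label{prop:cost}
A step started from $\Pi$ can be simulated by a procedure which, under a suitable coupling, fails with probability at most $C\lambda$. Its expected number of projections before any failure is $\lesssim\beta k$.
\end{proposition}
\begin{proof}
See Section~\ref{pf:cost}.
\end{proof}

\subsection{Convergence in total variation}

The preconditioner does not slow the mixing by more than logarithmic factors. Let $x_\theta$ be the position at time $\theta$ of the process started from $\Pi$.

\begin{proposition}\label{prop:gap}
There is $N\lesssim1/\ell$ such that, for $\tau$ uniform on $[0,N\uppi]$ and every $f$ with $\pil(f)=0$ and $\|f\|_\infty\le(4\omega/\varepsilon)\|f\|_2$,
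\[
\|f\|_2^2\lesssim\E\big(f(x_\tau)-f(x_0)\big)^2 .
\]
\end{proposition}
\begin{proof}
See Section~\ref{pf:gap}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $Q$ be the kernel $x_0\mapsto x_\tau$, which is reversible by Lemma~\ref{lem:inv}. Let $1+f_j$ be the density with respect to $\pil$ after $j$ exact runs. Then $0\le1+f_j\le2\omega$ and $f_{j+1}=(f_j+Qf_j)/2$, so that
\[
\|f_{j+1}\|_2^2\le\|f_j\|_2^2-\tfrac14\E\big(f_j(x_\tau)-f_j(x_0)\big)^2 .
\]
Proposition~\ref{prop:gap} applies as long as $\|f_j\|_2\ge\varepsilon/2$. Hence $\|f_{N'}\|_2\le\varepsilon/2$ for some $N'\lesssim1$, and the output is within $\varepsilon/4+\pil(\K^c)\le\varepsilon/2$ of $\pi$.

There are at most $NN'\lesssim1/\ell$ steps. Costs and failure probabilities are at most $2\omega$ times their stationary values. By Proposition~\ref{prop:cost}, the simulation fails with probability $\lesssim\omega D\lambda$, which is less than $\varepsilon/4$. Its expected cost before any failure is at most some $\mathcal C\lesssim\omega\beta k/\ell=\omega\beta D$. Stop it after $4\mathcal C/\varepsilon$ projections. The total error is then at most $\varepsilon$, and the expected cost is at most $2\mathcal C$.
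\end{proof}

\section{Lower bounds}\label{sec:lower}

A separation oracle either confirms that $x\in\K$ or returns a half-space containing $\K$ but not $x$. An algorithm must work for every such oracle.

\begin{theorem}\label{thm:lower}
There are universal constants $C_0,\omega_0,c$ such that the following holds for large $d$. Suppose that a randomised algorithm, for every $C_0$-isotropic body and from one draw of any $\omega_0$-warm law, returns a point within $1/4$ of $\pi$ in total variation.
\begin{enumerate}[label=\alph*)]
\item With a projection oracle, its expected number of queries is at least $c\sqrt d$ on some input. This remains true if a query may minimise any strictly convex function over $\K$.
\item With a separation oracle, its expected number of queries is at least $cd$ on some input.
\end{enumerate}
\end{theorem}
\begin{proof}
See Section~\ref{pf:lower}.
\end{proof}

The optimal exponent for projections thus lies in $[1/2,\,219/220]$. Its value remains open.

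\section{Proofs}\label{sec:proofs}

We use the following standard properties of $L$, valid because $U$ is convex with Lipschitz gradient \cite{BGL,Wie}. The space $C_c^\infty$ is a core. The semigroup satisfies $|\nabla\rme^{tL}f|\le\|f\|_\infty/\sqrt t$. For $\varphi\in C_c^\infty$ and $w=\nabla\varphi$, Bochner's formula reads
\begin{equation}\label{eq:bochner}
\tfrac12L|w|^2-\ps{w}{\nabla L\varphi}=\Gamma_2:=\|\nabla^2\varphi\|_F^2+\ps{w}{\nabla^2U\,w},\qquad \pil(\Gamma_2)=\|L\varphi\|_2^2 .
\end{equation}
In particular $w$, $\nabla^2\varphi$ and $\ps{w}{\nabla U}=\Delta\varphi-L\varphi$ are continuous from the graph norm of $L$ to $L^2(\pil)$.

\subsection{Proof of Lemma~\ref{lem:inv}}\label{pf:inv}

Given $(y,M)$, the law of $(V,G,v)$ under $\Pi$ has density proportional to $\rme^{-U(y+\ell V)}$ with respect to the standard Gaussian measure on $\R^{3d}$. The flow \eqref{eq:flow} is a rotation, and a bounce is an isometry in $v$ for fixed $V$. So the bounce rate is bounded between refreshments, and for fixed bounce times the map from the initial to the final state preserves the Gaussian measure.

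The bounce rate is $\dot U_+$, where $\dot U$ is the derivative of $U(x)$ along the flow. Without refreshments, a path on $[0,t]$ has weight $\exp(-U(x_0)-\int_0^t\dot U_+)$ times the product of the rates at its bounces. Reverse time and change the sign of $v$. The rates are unchanged, because a bounce changes the sign of $\dot U$. The first factor becomes $\exp(-U(x_t)-\int_0^t\dot U_-)$, which is the same number.

The refreshment kernel is reversible and commutes with $v\mapsto-v$. Finally, between steps, $V\mapsto-V$ is an involution preserving the law of $(x,V)$, and $(M,G,v)$ is redrawn from its conditional law. \qed

\subsection{Proof of Proposition~\ref{prop:wills}}\label{pf:wills}

For a unit vector $u$, Jensen's inequality gives $m\ge\E\|\ps{Z}{u}u\|_\K\ge\|u\|_\K/\sqrt{2\uppi}$. With the Gaussian Poincar\'e inequality, this yields
\begin{equation}\label{eq:gauge}
\|x\|_\K\le3m|x|,\qquad \E\|Z\|_\K^2\le10m^2 .
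\end{equation}

a) The symmetric set $\mathsf B=4m(\K\cap-\K)$ has Gaussian measure at least $1/2$. Translating a symmetric set by $z$ multiplies its Gaussian measure by at least $\rme^{-|z|^2/2}$. Since $\proj_\K(x)+t\mathsf B\subset(1+4tm)\K$,
\[
\PP\big(x+tZ\in(1+4tm)\K\big)\ge\PP\big(Z\in\mathsf B-\nu(x)/t\big)\ge\tfrac12\rme^{-|\nu(x)|^2/(2t^2)}.
\]
The integral of the left side over $x$ is $(1+4tm)^d\Vol\K$.

b) The first bound follows the argument of \cite{BDMP}. By \eqref{eq:gauge}, $\Vol\{|\nu|\le t\}\le\rme^{3Dt}\Vol\K$. Hence
\[
\pil(\K^c)\le\int_0^\infty(\rme^{3Dt}-1)\,\lambda^{-1}t\,\rme^{-t^2/(2\lambda)}\rmd t\le CD\sqrt\lambda .
\]
As $\K$ contains the ball of radius $1/(3m)$, we have $|\nabla U(x)|\le3m\ps{x}{\nabla U(x)}$. Also $\E\ps{X}{\nabla U(X)}=d$, which gives the second bound. The third is a) with $t^2=2\lambda$.

c) For $y\notin\K$ we have $|\nu(y+tZ)|\ge|\nu(y)|+t\ps{n(y)}{Z}$. For $u\ge0$ we have $U\ge u|\nu|-\lambda u^2/2$. Optimising over $u$ gives
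\[
\E\rme^{-U(y+tZ)}\le\rme^{-|\nu(y)|^2/(2\lambda+2t^2)}\le\rme^{-|\nu(y)|^2/(4t^2)} .
\]
The density of $X+tZ$ at $y$ is at most the left side divided by $\Vol\K$. Conclude by a) at $2t$. \qed

\subsection{Proof of Proposition~\ref{prop:mirror}}\label{pf:mirror}

Define
\[
\Phi(y)=\max_{u\in\R^d}\big\{(1-\eta)\varrho(y+u)^2/2-|u|^2/2\big\}.
\]
This is a supremum of convex functions of $y$. Since $\nabla(\varrho^2/2)=\bar\nu$, the maximum is attained at $u=\ys-y$. Put $b(y)=\bar\nu(\ys(y))$ and $H=\nabla^2\Phi$. Differentiating \eqref{eq:mirror}, and using that $\varrho$ is $1$-Lipschitz, we get
\begin{equation}\label{eq:Phi}
\nabla\Phi=(1-\eta)b,\qquad I+H=\big(I-(1-\eta)\bar A(\ys)\big)^{-1},\qquad 0\le\Phi\le\varrho^2/(2\eta).
\end{equation}
In particular $\bar A(\ys)/2\preceq H\preceq I/\eta$ and $\log\det(I+H)\ge\tr\bar A(\ys)/2$.

\medskip
a) Fix $y$, and let $q=\ys+sZ$. By \eqref{eq:mirror},
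\[
sZ=\proj_\K(q)-\proj_\K(y)-\nu(y)+\nu(q)-(1-\eta)b .
\]
Take the inner product with $\nu(q)$ and average. The left side gives $s^2\tr\bar A(\ys)$ by Gaussian integration by parts. On the right, $\ps{\nu(q)}{\proj_\K(q)-\proj_\K(y)}\ge0$ and $\E|\nu(q)|^2\ge|b|^2$. Thus $s^2\tr\bar A(\ys)\ge\eta|b|^2-|b||\nu(y)|$, whence
\begin{equation}\label{eq:b}
\eta^2|b|^2\le2\eta s^2\tr\bar A(\ys)+|\nu(y)|^2 .
\end{equation}

An inequality in the opposite direction comes from entropy. By Gibbs' inequality and Proposition~\ref{prop:wills}-a), the differential entropy of a random vector $Y'$ satisfies
\begin{equation}\label{eq:ent}
\Ent(Y')\le\log\Vol\K+5tD+\E|\nu(Y')|^2/(2t^2)\qquad(t\ge1/D).
\end{equation}
The densities of $X$ and $Y$ are at most $1/\Vol\K$, so their entropies are at least $\log\Vol\K$. Proposition~\ref{prop:wills}-c) gives $\E|\nu(Y)|^2\le C\ell^2k$. For $\alpha>0$, apply \eqref{eq:ent} to $Y'=Y+\alpha\nabla\Phi(Y)$, the image of $Y$ by a diffeomorphism. We obtain
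\begin{equation}\label{eq:logdet}
\E\log\det(I+\alpha H(Y))\le5tD+\big(C\ell^2k+\alpha^2\E|b(Y)|^2\big)/t^2 .
\end{equation}
Let $\kappa=\E\tr\As$. Take $\alpha=1$ and $t^2=8s^2/\eta$, and use \eqref{eq:b}:
\[
\kappa/2\le CsD/\sqrt\eta+\kappa/4+C\ell^2k/(\eta s^2)=\kappa/4+C\beta^{-8}k .
\]
This proves a). Now \eqref{eq:b} gives $\eta^2\E|b(Y)|^2\le C\ell^2k$. Use \eqref{eq:logdet} again, with $\alpha=\eta$ and $t=\ell$. Since $\eta H\preceq I$, we get
\begin{equation}\label{eq:trH}
\eta\,\E\tr H(Y)\le Ck .
\end{equation}

b) Fix $x\notin\K$ and $n=n(x)$. The function $\sigma(q)=\ps{n}{x-\proj_\K(q)}$ is nonnegative and $1$-Lipschitz. For fixed $y$, write $\sigma=\sigma(\ys+sZ)$, so that $\|\sigma\|_2\le\E\sigma+s$. Integrate by parts and split according to whether $|\ps nZ|\le C\sqrt{\log D}$:
\[
\ps{n}{(I-\bar A(\ys))n}=-s^{-1}\E[\sigma\ps nZ]\le C\sqrt{\log D}\;s^{-1}\E\sigma+\beta^2 .
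\]
By \eqref{eq:mirror}, $\E\sigma=\ps{n}{x-y+\eta b(y)}$. Now put $(x,y)=(X,Y)$, multiply by $|\nabla U(X)|$ and average. The term $X-Y=\ell V$ contributes zero. An integration by parts in $x$ and \eqref{eq:trH} give
\[
\eta\,\E\ps{\nabla U(X)}{b(X-\ell V)}=\eta\,\E\operatorname{div}b(Y)\le Ck .
\]
The claim follows from $k/s=\beta^2D$ and $\E|\nabla U|\le3D$.

\medskip
c) First let $\varphi\in C_c^\infty$. For $F\in C^2$ we have the weighted Reilly identity (compare \cite{QX})
\begin{equation}\label{eq:reilly}
\pil\big(\ps{w}{\nabla^2F\,w}+2L\varphi\,\ps{\nabla F}{w}\big)=\pil\big(F\{\Gamma_2-(L\varphi)^2\}\big).
\end{equation}
To check it, write $\ps{w}{\nabla^2F\,w}=\ps{w}{\nabla\ps{\nabla F}{w}}-\ps{\nabla F}{\nabla|w|^2/2}$. The first term integrates to $-\pil(L\varphi\ps{\nabla F}{w})$. By \eqref{eq:bochner}, the second contributes
\[
\pil(F\Gamma_2)+\pil(F\ps{w}{\nabla L\varphi})=\pil(F\Gamma_2)-\pil(F(L\varphi)^2)-\pil(L\varphi\ps{\nabla F}{w}).
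\]

Let $\Phi_0=\varrho_0^2/\eta\lesssim\beta^2\ell$. Fix a nonnegative $C^2$ function $\psi$ equal to $t+t^2$ on $[0,1]$ and constant on $[2,\infty)$. For fixed $V$, take $u(x)=\Phi(x-\ell V)/\Phi_0$ and $F=\psi(u)$. The right side of \eqref{eq:reilly} is at most $C\|L\varphi\|_2^2$.

Where $u\le1$, convexity of $u$ shows that the integrand on the left is at least
\[
\ps{w}{\nabla^2u\,w}+2\ps{\nabla u}{w}^2-6|L\varphi||\ps{\nabla u}{w}|\ge\ps{w}{\nabla^2u\,w}-5(L\varphi)^2 .
\]
Where $u>1$, the same final lower bound holds up to $C|w|^2/(\eta\Phi_0)$, because $H\preceq I/\eta$ and $|\nabla\Phi|^2\le2\Phi/\eta$. Averaging over $V$ gives
\[
\E\ps{w}{H(Y)w}\le C\Phi_0\|L\varphi\|_2^2+C\eta^{-1}\E\big[|w|^2\one\{\Phi(Y)>\Phi_0\}\big].
\]
This extends to the domain of $L$ by density. By \eqref{eq:rho0} and \eqref{eq:Phi}, the last event has probability at most $\delta\le\eta\lambda$. Finally $\As\preceq2H(Y)$. \qed

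\subsection{Proof of Proposition~\ref{prop:compute}}\label{pf:compute}

\emph{Approximating the mirror point.} Let $p=\lceil\log(1/\delta)\rceil$, $\kappa_0=\varrho_0^2/(\eta s)^2\ge1$ and $T=\lceil p^2\sqrt{\kappa_0}/\eta^2\rceil$. Starting from $y_0=y$, iterate
\[
y_{j+1}=y+\frac{1-\eta}{T}\sum_{i=1}^T\nu(y_j+sZ_{j,i}).
\]
Let $\hat y$ be the result of $\lceil Cp/\eta\rceil$ iterations. The number of projections is $\lesssim\sqrt{sD}\,\eta^{-4}=\beta k$. We claim that if $\varrho(y)\le\varrho_0$, then for all measurable $g:\R^d\to[0,1]$,
\begin{equation}\label{eq:dom}
\E g(\hat y+sZ)\le C\,\E g(\ys+sZ)+\delta .
\end{equation}

Put $a=(\eta T)^{-1/2}$, so that $p^4a^4\kappa_0\le\eta^2$. Each iteration contracts by $1-\eta$ in $y_j$ and is $s/\sqrt T$-Lipschitz in its own Gaussian vectors. Hence $y_j$ is an $sa$-Lipschitz function of all the Gaussian vectors. Next, $\|\varrho(y_{j+1})\|_2\le\varrho_0+(1-\eta)\|\varrho(y_j)\|_2$, so $\|\varrho(y_j)\|_2\le\varrho_0/\eta$. Conditioning on $y_j$ gives
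\[
\E|y_{j+1}-\E y_{j+1}|^2\le(1-\eta)^2\,\E|y_j-\E y_j|^2+s^2\kappa_0/T .
\]
Thus $e=(y_j-\E y_j)/s$ is centred and $a$-Lipschitz, with $\E|e|^2\le a^2\kappa_0$.

Let $R$ be the density of $e+Z$ with respect to the law of $Z$. We compute its moments as in \cite{IS}, using independent copies $e_1,e_2,\dots$ of $e$. For an integer $2\le r\le p$ and $r'=\binom r2$,
\[
\E R(Z)^r=\E\exp\sum_{1\le i<i'\le r}\ps{e_i}{e_{i'}}\le\E\rme^{r'\ps{e_1}{e_2}}\le\E\rme^{r'^2a^2|e|^2/2}\le\frac{\rme^{r'^2a^4\kappa_0}}{\sqrt{1-2r'^2a^4}}\le\rme^{r^4\eta^2/p^4}.
\]
Here we used H\"older's inequality, then Gaussian concentration for $\ps{e_1}{e_2}$ given $e_2$, then $|e|^2\le2a^2\kappa_0+2(|e|-\E|e|)^2$ and Gaussian concentration for $|e|$.

The vector $\nu(\E y_j+sZ)$ has variance at most $s^2$ in each direction. So the case $r=2$ gives
\[
|\E\bar\nu(y_j)-\bar\nu(\E y_j)|=\big|\E[(R(Z)-1)\,\nu(\E y_j+sZ)]\big|\le Cs\eta/p^2 .
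\]
Therefore $|\E y_{j+1}-\ys|\le(1-\eta)|\E y_j-\ys|+Cs\eta/p^2$. As $|y-\ys|\le\varrho_0/\eta$, we obtain $|\E\hat y-\ys|\le Cs/p^2$. Apply H\"older's inequality twice, once with $r=p$ and once for this Gaussian shift. It gives $\E g(\hat y+sZ)\le C(\E g(\ys+sZ))^{1-2/p}$. Since $t^{1-2/p}\le\rme^4(t+\delta^2)$ on $[0,1]$, \eqref{eq:dom} follows.

\medskip
\emph{The matrix $A$.} Let $\nu_t=\E\nu(\cdot+tZ)$, $\varsigma=\delta^4$ and $t_i=s\varsigma^{2i}$. Draw $i$ uniformly in $\{1,\dots,\lceil\varsigma^{-2}\rceil\}$ and set
\[
q=\hat y+(s^2-t_i^2)^{1/2}Z,\qquad A=\nabla\nu_{t_i}(q).
\]
Then $\E A=\E\nabla\nu(\hat y+sZ)$. Part a) follows from \eqref{eq:dom}, applied to $g=\ps{u}{\nabla\nu\,u}$ and to $1-g$ for unit vectors $u$.

The random scale makes finite differences accurate uniformly in $\K$. For a unit vector $u$, draw a fresh $q'=q+(t_i^2-t_{i+1}^2)^{1/2}Z'$ and compute
\[
\hat A(u)=\big(\nu(q'+\varsigma t_iu)-\nu(q')\big)/(\varsigma t_i).
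\]
Replacing $\nu$ by $\nu_{t_{i+1}}$ changes this by at most $2\varsigma\sqrt d$. Shifting $q'$ by at most $\varsigma t_i$ changes its conditional law by at most $\varsigma$ in total variation. Hence, for all unit $u$,
\[
\E\big[|\hat A(u)-Au|\,\big|\,q,i\big]\le\mathcal D:=3\varsigma\sqrt d+\E\big[\|\nabla\nu_{t_{i+1}}(q')-A\|_F\,\big|\,q,i\big].
\]
If $(\mathcal B_t)$ is a Brownian motion, then $j\mapsto\nabla\nu_{t_j}(\hat y+\mathcal B_{s^2-t_j^2})$ is a martingale whose squared Frobenius norm is at most $d$. Its mean square increments sum to at most $d$. Averaging over $i$ gives $\E\mathcal D\le4\varsigma\sqrt d$.

\medskip
\emph{The matrix $M$.} Let $W$ be an independent matrix from the Gaussian orthogonal ensemble, with off-diagonal variance $1$. Set $M=A+\delta^2W\one\{\|W\|\le1/\delta\}$. Then $M=A+\delta^2W$ outside an event of probability $2d^2\delta^2\le\delta/2$.

By linearity, it suffices to simulate products of $A+\delta^2W$ with at most $d$ adaptively chosen orthonormal vectors $u_1,u_2,\dots$. The component of the $j$-th product along $u_1,\dots,u_{j-1}$ is known by symmetry. Given $A$ and the past, the orthogonal component is Gaussian. Its mean is the corresponding component of $Au_j$, and its covariance is known and at least $\delta^4I$ on that subspace. Draw it with $\hat A(u_j)$ in place of $Au_j$. The total variation error is at most $d\,\E\mathcal D/\delta^2\le\delta/2$. \qed

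\subsection{Proof of Proposition~\ref{prop:cost}}\label{pf:cost}

By Proposition~\ref{prop:compute}-b) we may treat products with $M$ as exact. Put $\zeta=JV+SG$. Along the flow, $\dot\zeta=v$ and $\dot v=-\zeta$. Until the next event, the position therefore follows the ellipse
\[
x(t)=x+\sin t\;z_1+(\cos t-1)\,z_2,\qquad z_1=\ell Jv,\quad z_2=\ell J\zeta .
\]
It is enough to store $(x,\zeta,v)$. The matrix $S$ is needed only to draw Gaussian vectors of covariance $S^2=(1-2\beta)M(I+J)M$. Approximate $\sqrt{1+t}$ on $[0,1]$ within $\delta$ by a polynomial of degree $C\log(1/\delta)$. Each such draw then takes $\lesssim1$ products, with total variation error $C\delta\sqrt d\le C\lambda$. So each event costs $\lesssim1$ projections. The expected number of events is $\lesssim\beta k$ by Corollary~\ref{cor:three}. It remains to locate the bounces.

\medskip
\emph{The search.} Realise the bounces by a unit Poisson process on $[0,\uppi]\times[0,\infty)$: a point $(t,u)$ triggers a bounce if $u$ is below the rate at time $t$. The rate has second moment at most $C/\lambda$. Discarding the points with $u>1/\delta$ therefore fails with probability at most $C\lambda$.

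Given the current state and $h>0$, consider the parallelogram
\[
\mathsf R=\{x+u_1z_1+u_2z_2:\ |u_1|\le2h,\ |u_2|\le2h^2\},\qquad \Delta_h=\max_{\mathsf R}U-U(x).
\]
By convexity, $\Delta_h$ is computed with five projections, and $U\ge U(x)-\Delta_h$ on $\mathsf R$. For $t\in[0,h]$, both $x(t)$ and $x(t)+h\dot x(t)$ lie in $\mathsf R$. So the bounce rate along this arc is at most $2\Delta_h/h$.

Split $[0,\uppi]$ into $\lceil\beta k\rceil$ equal intervals and process them from left to right. On reaching an interval of length $h$, compute $\Delta_h$. If the interval contains no refreshment and no Poisson point with $u\le2\Delta_h/h$, skip it. Otherwise \emph{open} it. This means processing its two halves in the same way if $h>\delta$, and examining its refreshments and Poisson points one by one if $h\le\delta$. In the latter case the expected number of these is $\mathcal O(1)$, even conditionally on opening.

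The state at the left end of each dyadic interval has law $\Pi$ and is independent of the later Poisson points. So an interval of length $h$ is opened with probability at most $h+2\E\min(1,\Delta_h)$. There are $\lesssim1$ dyadic levels, and it suffices to prove that
\begin{equation}\label{eq:open}
\E\min(1,\Delta_h)\lesssim h\beta k\qquad\text{for }h\le\uppi\beta^{99}.
\end{equation}

\emph{Proof of \eqref{eq:open}.} For $h\le1/20$, $\mathsf R$ lies in the triangle with vertices $x(5h)$, $x(-5h)$ and $x+20h^2z_2$. We bound $\E\min(1,(U(z)-U(x))_+)$ for each vertex $z$.

In the process without refreshments, the conditional probability of a bounce before time $5h$ is at least $\frac12\min(1,(U(x(5h))-U(x))_+)$. Its mean is at most the expected number of bounces, which is $\lesssim h\beta k$. The vertex $x(-5h)$ is symmetric.

For the third vertex, let $t\in(0,1)$. If $\|z\|_\K\le t$, convexity gives $U(x+z)\le U(x/(1-t))$. Also $U(x/(1-t))\ge U(x)$ and
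\[
\E\big[1-\rme^{U(x)-U(x/(1-t))}\big]=1-(1-t)^d\le td .
\]
So the third vertex contributes at most
\begin{equation}\label{eq:third}
\inf_{t>0}\big\{2td+\PP(20h^2\|z_2\|_\K>t)\big\}\le C\big(h^4d^2\,\E\|z_2\|_\K^2\big)^{1/3}.
\end{equation}
Now $z_2/\ell=V-S^2V+JSG$, so \eqref{eq:gauge} gives
\[
d^2\,\E\|z_2\|_\K^2\le Ck^2\big(1+\E|MV|^2+\E\tr M^2\big).
\]
The matrix $M$ depends on $V$ only through $Y$. The mutual information of $V$ and $Y$ is $\Ent(Y)-\Ent(X)\le Ck$, by \eqref{eq:ent} with $t=\ell$. The variational formula for relative entropy, applied to $|MV|^2/8$, gives $\E|MV|^2\le Ck+C\,\E\tr M^2$. By Corollary~\ref{cor:three}, \eqref{eq:third} is at most $Ch^{4/3}k\beta^{-8/3}\le Ch\beta k$. \qed

\subsection{Proof of Proposition~\ref{prop:gap}}\label{pf:gap}

Let $\Theta=N\uppi$, and let $\vartheta\in[0,\uppi]$ be the time elapsed in the current step.

\medskip
\emph{A martingale estimate.} Let $\mathcal R$ be the refreshment kernel, which is self-adjoint on $L^2(\Pi)$. For a function $u$ of $\vartheta$ and of the state, set $\mathcal E(u)=\sup_\vartheta\E[u\,(I-\mathcal R)u]$. Let $\mathcal I=\int_0^\Theta(I-\mathcal R)u\,\rmd\theta$, and let $\Sigma$ be the sum of the jumps of $u$ at refreshments. Then $\mathcal I+\Sigma$ is the final value of a centred martingale, with variance at most $2\Theta\mathcal E(u)$. By Lemma~\ref{lem:inv}, the same is true of $\mathcal I-\Sigma$ in reversed time. This is the forward--backward decomposition of \cite{LZ}, and it gives
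\begin{equation}\label{eq:fb}
\E\mathcal I^2+\E\Sigma^2\le2\Theta\,\mathcal E(u).
\end{equation}

\emph{The test function.} Let $\varphi\in C_c^\infty$, $w=\nabla\varphi(x)$, $B=\nabla^2\varphi(x)$, and
\[
O=\sin\vartheta\,\ps{J^{-1}w}{v}-\cos\vartheta\,\ps{w}{V}.
\]
Since $V$ changes sign between steps, $O$ does not jump there. At times $0$ and $\Theta$ its $L^2$ norm is $\|w\|_2$. Along the flow, $\dot x=\ell Jv$ and
\begin{align*}
\dot O={}&\cos\vartheta\,\ps{J^{-1}S^2w}{v}-\sin\vartheta\,\ps{J^{-1}Sw}{G}\\
&+\ell\sin\vartheta\,\ps{J^{-1}BJv}{v}-\ell\cos\vartheta\,\ps{BJv}{V}.
\end{align*}
Let $g=J\nabla U/|J\nabla U|$, with $g=0$ on $\K$. Bounces occur at rate $\ell|J\nabla U|\ps gv_+$ and change $O$ by $-2\sin\vartheta\,\ps gv\ps{w}{\nabla U}/|J\nabla U|$. Put $B'=(J^{-1}-I)BJ$ and
\[
\mathcal G=\sin\vartheta\,\big\{\ps{BJv}{v}+\tr B'-2\ps gv_+^2\ps{w}{\nabla U}\big\}-\cos\vartheta\,\ps{BJv}{V}.
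\]
Under $\Pi$, $v$ is independent of the other variables and $V$ is independent of $x$. As $\tr(BJ)+\tr B'=\Delta\varphi$, we get from \eqref{eq:bochner}
\begin{equation}\label{eq:G}
\E[\mathcal G\,|\,x]=\sin\vartheta\,L\varphi(x),\qquad \|\mathcal G\|_2\le C\|L\varphi\|_2+C\|\ps{w}{\nabla U}\|_2 .
\end{equation}
The difference $O_\Theta-O_0-\ell\int_0^\Theta\mathcal G\,\rmd\theta$ is the sum of the following terms.
\begin{enumerate}[label=(\roman*)]
\item The integral of the first two terms of $\dot O$. These equal $(I-\mathcal R)u$ for
\[
u=\cos\vartheta\,\ps{J^{-1}(I+J)w}{v}-\sin\vartheta\,\ps{J^{-1}Sw}{G},
\]
and $\mathcal E(u)\le2\beta^{-2}\E|Sw|^2$.
\item The jumps of $O$ at refreshments. Since $I-J\preceq S^2$, $\mathcal E(O)\le\beta^{-2}\E|Sw|^2$.
\item The integral of $\ell\sin\vartheta\,(\ps{B'v}{v}-\tr B')$. Work in an eigenbasis of $J$, with eigenvalues $j_a$. The kernel $\mathcal R$ multiplies $v_av_b-\one\{a=b\}$ by $j_aj_b$, and $|B'_{ab}|\le\beta^{-1}(1-j_aj_b)|B_{ab}|$. So the integrand is $(I-\mathcal R)u$ with $\mathcal E(u)\le C\ell^2\beta^{-2}\|L\varphi\|_2^2$.
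\item The compensated sum of the jumps of $O$ at bounces. This is a martingale. Since $|J\nabla U|\ge\beta|\nabla U|$, its variance is at most $C\Theta\ell\beta^{-1}\E[|w||\ps{w}{\nabla U}|]$.
\end{enumerate}
Applying \eqref{eq:fb} to the first three terms, we obtain
\begin{equation}\label{eq:key}
\Big\|\ell\int_0^\Theta\mathcal G\,\rmd\theta\Big\|_2^2\le C\|w\|_2^2+C\ell\Theta\Big\{\frac{\E|Sw|^2}{\beta^2\ell}+\frac{\ell}{\beta^2}\|L\varphi\|_2^2+\frac{\E[|w||\ps{w}{\nabla U}|]}{\beta}\Big\}.
\end{equation}
By density, \eqref{eq:G} and \eqref{eq:key} hold on the whole domain of $L$.

\medskip
\emph{Conclusion.} Normalise $\|f\|_2=1$ and take $\varphi=(I-L)^{-1}f$. Then $\|\varphi\|_\infty+\|w\|_\infty\le C\omega/\varepsilon$ and
\[
1=\|\varphi\|_2^2+2\|w\|_2^2+\|L\varphi\|_2^2 .
\]
By Proposition~\ref{prop:wills}-b), $(\omega/\varepsilon)^2\pil(\K^c)\le CD^{-4}$. Since $\pil(\varphi)=0$, assumption \textbf{H}\ref{H2} gives $\|\varphi\|_2^2\le\|w\|_2^2+4\|\varphi\|_\infty^2\pil(\K^c)\le\|w\|_2^2+1/4$. Hence
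\[
-\pil(fL\varphi)=\|w\|_2^2+\|L\varphi\|_2^2\ge1/4 .
\]
Convexity of $\sqrt U$ implies $\ps{w}{\nabla U}^2\le2U\ps{w}{\nabla^2U\,w}$. Use this where $U\le C\log(1/\lambda)$, and use $\E\rme^{U/2}\le C$ elsewhere. This gives $\|\ps{w}{\nabla U}\|_2\lesssim1$, and so $\|\mathcal G\|_2\lesssim1$.

The expression in braces in \eqref{eq:key} is also $\lesssim1$. For its first term this is Corollary~\ref{cor:three}. Its last term is at most $\beta^{-1}\|w\|_\infty\pil(\K^c)^{1/2}\|\ps{w}{\nabla U}\|_2$. It follows that, for $\ell\Theta\ge1$,
\[
|\E[f(x_0)\mathcal G_\tau]|\lesssim(\ell\Theta)^{-1/2}.
\]
Choose $N\lesssim1/\ell$ so that the left side is at most $1/(4\uppi)$. On the other hand, \eqref{eq:G} gives
\[
\E[f(x_\tau)\mathcal G_\tau]=(2/\uppi)\,\pil(fL\varphi)\le-1/(2\uppi).
\]
Subtracting, $1/(4\uppi)\le\|f(x_\tau)-f(x_0)\|_2\,\|\mathcal G_\tau\|_2$, which is the claim. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{pf:lower}

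\emph{The bodies.} Let $h=(d-1)^{-1/2}$, and write points of $\R^d$ as $(t,y)\in\R\times\R^{d-1}$. For $\xi\in\{-1,1\}^{d-1}$, let $\K_\xi=\K'_\xi\cap\mathsf C$, where
\[
\K'_\xi=\{|t|\le1,\ |y_i|\le1+h\xi_it\ \ \forall i\},\qquad \mathsf C=\Big\{\sum_i(|y_i|-1+2h)_+\le500\Big\}.
\]
On a section of $\K'_\xi$ at fixed $t$, the sum has mean at most $5$. So $\mathsf C$ removes at most $1\%$ of each section. Under the uniform law on $\K'_\xi$, the density of $t$ is proportional to $\exp(\bar\xi t-t^2/2+\mathcal O(h))$, with $\bar\xi=h\sum_i\xi_i$.

Let $\mu'_\xi$ be the law under which $t$ is uniform on $[-1,1]$ and $y$ is uniform on the corresponding section of $\K'_\xi$. Let $\mu_\xi$ be $\mu'_\xi$ conditioned on $\mathsf C$. If $|\bar\xi|\le40$, then $\mu_\xi$ is $\omega_0$-warm. In that case $\K_\xi$ is also $C_0$-isotropic: its covariance is diagonal by symmetry, and its coordinates are bounded with bounded densities.

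Draw a uniform sign $\sigma$, then independent $\xi_i$ of mean $30\sigma h$. With probability at least $0.99$ we have $\sigma\bar\xi\in[20,40]$, and then $\sigma t>0$ on at least $99\%$ of $\K_\xi$. Suppose the algorithm makes at most $q$ queries in expectation on every admissible input. Start it from $x_0\sim\mu'_\xi$ and stop it after $100q$ queries. The sign of the first coordinate of its output equals $\sigma$ with probability at least $0.7$. By Pinsker's inequality, the relative entropy $\mathcal K$ between the laws of its observations under $\sigma=1$ and $\sigma=-1$ is at least $c$.

\medskip
\emph{The starting point.} Given $t$ and $\sigma$, the coordinates $y_i$ of $x_0$ are independent. Each is a mixture, with weights $(1\pm30\sigma h)/2$, of two laws at total variation distance at most $2h$. So $x_0$ contributes at most $Cdh^3\le Ch$ to $\mathcal K$.

Now condition on $x_0$ and on the random choices of the algorithm. Under each hypothesis the $\xi_i$ remain independent. Each is either determined, or takes both values with probability at least $1/3$. The relative entropy $\mathcal K_i$ between its two conditional laws is at most $Ch^2$.

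\medskip
a) Call $i$ \emph{exposed} if some answer of the oracle has $|y_i|\ge1-h$. Each answer lies in $\mathsf C$, so it exposes at most $500/h$ indices. Changing the unexposed $\xi_i$ does not alter the body near any answer. By convexity it does not alter the answers. Fixing the exposed coordinates therefore partitions $\{-1,1\}^{d-1}$ into subcubes, and the subcube determines all the observations.

The log-likelihood ratio of a subcube is $\sum_{i\text{ exposed}}l_i(\xi_i)$, where $l_i$ is that of $\xi_i$. Given that $i$ is not exposed, $\xi_i$ has its original law. So under $\sigma=1$,
\[
\E[l_i(\xi_i)\one\{i\text{ exposed}\}]=\mathcal K_i\,\PP(i\text{ exposed}).
\]
Thus $\mathcal K\le Ch+Cqh$, and $q\ge c\sqrt d$.

\medskip
b) Use the oracle which first tests $|t|\le1$ and $\mathsf C$, then the other constraints in order, and separates by the first violated one. It reads $\xi_i$ only if the $i$-th constraint is violated for at least one value of $\xi_i$. Each new undetermined sign which it reads ends the query with conditional probability at least $1/3$. So a query reads at most three such signs in expectation. By the chain rule, $\mathcal K\le Ch+Cqh^2$, and $q\ge cd$. \qed

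\begin{thebibliography}{BDMP17}\small
\bibitem[BGL14]{BGL} D. Bakry, I. Gentil and M. Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem[BGKR20]{BGKR} J. Bierkens, S. Grazzi, K. Kamatani and G. Roberts. The Boomerang sampler. \emph{ICML}, 2020.
\bibitem[BK25]{BK} P. Bizeul and B. Klartag. Distances between non-symmetric convex bodies: optimal bounds up to polylog factors. Preprint, 2025.
\bibitem[BDMP17]{BDMP} N. Brosse, A. Durmus, \'E. Moulines and M. Pereyra. Sampling from a log-concave distribution with compact support with proximal Langevin Monte Carlo. \emph{COLT}, 2017. arXiv:1705.08964.
\bibitem[BEL18]{BEL} S. Bubeck, R. Eldan and J. Lehec. Sampling from a log-concave distribution with projected Langevin Monte Carlo. \emph{Discrete Comput. Geom.} 59, 2018.
\bibitem[CLW23]{CLW} Y. Cao, J. Lu and L. Wang. On explicit $L^2$-convergence rate estimate for underdamped Langevin dynamics. \emph{Arch. Ration. Mech. Anal.} 247, 2023.
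\bibitem[CCLZ26]{CCLZ} F. Chen, S. Chewi, J. Lu and M. S. Zhang. Smoothed Picard Hamiltonian Monte Carlo. arXiv:2609.06906, 2026.
\bibitem[DL26]{DL} T. Dang and J. Liang. Constrained and composite sampling via proximal sampler. arXiv:2602.14478, 2026.
\bibitem[DMS15]{DMS} J. Dolbeault, C. Mouhot and C. Schmeiser. Hypocoercivity for linear kinetic equations conserving mass. \emph{Trans. Amer. Math. Soc.} 367, 2015.
\bibitem[DMP18]{DMP} A. Durmus, \'E. Moulines and M. Pereyra. Efficient Bayesian computation by proximal Markov chain Monte Carlo: when Langevin meets Moreau. \emph{SIAM J. Imaging Sci.} 11, 2018.
\bibitem[EL24]{EL} A. Eberle and F. L\"orler. Space-time divergence lemmas and optimal non-reversible lifts of diffusions on Riemannian manifolds with boundary. Preprint, 2024.
\bibitem[GSTY26]{GSTY} A. Gu, B. Shi, K. Tian and H. Yang. Polytope sampling at the speed of isoperimetry. arXiv:2610.23775, 2026.
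\bibitem[IS03]{IS} Yu. Ingster and I. Suslina. \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer, 2003.
\bibitem[KLS97]{KLS} R. Kannan, L. Lov\'asz and M. Simonovits. Random walks and an $O^*(n^5)$ volume algorithm for convex bodies. \emph{Random Structures Algorithms} 11, 1997.
\bibitem[KN12]{KN} R. Kannan and H. Narayanan. Random walks on polytopes and an affine interior point method for linear programming. \emph{Math. Oper. Res.} 37, 2012.
\bibitem[Kla23]{Kla} B. Klartag. Logarithmic bounds for isoperimetry and slices of convex sets. \emph{Ars Inveniendi Analytica}, 2023.
\bibitem[KVZ24]{KVZ} Y. Kook, S. Vempala and M. S. Zhang. In-and-Out: algorithmic diffusion for sampling convex bodies. \emph{NeurIPS}, 2024.
\bibitem[LST21]{LST} Y. T. Lee, R. Shen and K. Tian. Structured logconcave sampling with a restricted Gaussian oracle. \emph{COLT}, 2021.
\bibitem[Leh23]{Leh} J. Lehec. The Langevin Monte Carlo algorithm in the non-smooth log-concave case. \emph{Ann. Appl. Probab.} 33, 2023.
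\bibitem[LZ88]{LZ} T. Lyons and W. Zheng. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. \emph{Ast\'erisque} 157--158, 1988.
\bibitem[Ope26]{OAI} OpenAI. Subpolynomial query complexity for well-conditioned log-concave sampling. Preprint, github.com/openai/math, 2026.
\bibitem[PP14]{PP} A. Pakman and L. Paninski. Exact Hamiltonian Monte Carlo for truncated multivariate Gaussians. \emph{J. Comput. Graph. Statist.} 23, 2014.
\bibitem[QX15]{QX} G. Qiu and C. Xia. A generalization of Reilly's formula and its applications to a new Heintze--Karcher type inequality. \emph{Int. Math. Res. Not.}, 2015.
\bibitem[Vem26]{Vem} S. Vempala. A nearly quadratic lower bound for linear optimization over convex bodies in the membership oracle model. arXiv:2609.30215, 2026.
\bibitem[Wie85]{Wie} N. Wielens. The essential self-adjointness of generalized Schr\"odinger operators. \emph{J. Funct. Anal.} 61, 1985.
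\end{thebibliography}

\end{document}
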